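# A Short Proof of Strong Consistency for the Learned Bayesian Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** The learned Bayesian Cramér-Rao bound (LBCRB) of Habi, Messer and Bresler is computed from parameter-measurement pairs by score matching. Their main theorem states that both of its versions, the Posterior Approach and the Measurement-Prior Approach, converge almost surely to the true bound. We give a short proof. Completing a square in the training objective bounds the error of a learned score on the training samples, which are exactly the points where the LBCRB evaluates it. One inequality covers the posterior, prior and Fisher scores, and the only probabilistic tool is the ordinary strong law of large numbers. Consistency of the scores follows as well, and two of the original hypotheses turn out to be unnecessary. An example shows that boundedness of the weight set, which the original proof also uses, cannot be dropped.

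*Index Terms—* Bayesian Cramér-Rao bound, score matching, strong consistency, Stein operator.

## I. Introduction

The Bayesian Cramér-Rao bound (BCRB) [1] limits the mean square error of every estimator of a random parameter. Its evaluation requires the prior and the measurement distribution, and in many applications only samples of these are available.

Score matching [2] offers a way to use such samples. Crafts, Zhang and Zhao [3] learned the prior score and combined it with a known likelihood. Habi, Messer and Bresler [4] removed the need for a known likelihood. Their LBCRB learns either the posterior score, or the prior score followed by the Fisher score. The problem they pose is to obtain almost sure convergence to the BCRB, and their answer is [4, Corollaries V.12 and V.13], together with the score consistency results [4, Theorems V.10 and V.11].

The proof in [4] passes through the population information matrix of the *learned* score. Its distance from the computed matrix is bounded by a matrix Bernstein inequality with intrinsic dimension. Its distance from the true matrix is bounded by a covariance perturbation lemma, three Lipschitz lemmas for the losses, and a generic uniform law of large numbers.

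We know of no other proof of this theorem. The closest analysis is [3], which treats a known likelihood by empirical process methods and sub-Gaussian covariance estimates. Its recent latent-space extension [5] obtains convergence in probability of identifiable weights, following [6]. Other recent results on score matching give almost sure convergence for exponential families [7] and rates for neural networks [8].

In this work we stay on the training sample. There the objective is a squared distance to the true score, plus a constant, plus a remainder that is linear in the network error. This is the situation of the "basic inequality" of least squares theory [9], a device also used for denoising score matching [10].

The other ingredients are classical too. The remainder is a Stein operator, whose connection with score matching is well known [11], [12]. We control it by a finite-net argument of the kind that underlies uniform laws such as [13]. Separating out the sampling error of the true scores is an idea present in [3]. What we add is the observation that these steps prove the whole theorem, including its two-stage version.

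Our contributions are the following.

- We prove strong consistency of both LBCRBs and of all three learned scores by one argument, with no concentration inequality.
- We remove the growth condition on the learned scores and the Lipschitz condition on their outer products.
- We account explicitly for the reuse of the training data in evaluation, and for the learned prior inside the Fisher objective.
- We show that the theorem can fail when the weight set is unbounded.

Section II gives the background, and Sec. III states the problem and the assumptions. The basic inequality is derived in Sec. IV, and the theorem is proved in Sec. V. Section VI contains the example, and Sec. VII concludes. The appendices prove the one probabilistic lemma and verify the example.

## II. Notation and Background

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The operators $\nabla$, $\operatorname{div}$ and $\partial_i$ act on the parameter $\theta\in\mathbb R^d$. For discrete measurements, integrals over $x$ are sums.

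The data are $N$ i.i.d. records $(\theta_k,\mathcal X_k)$. Here $\theta_k\sim f_\Theta$, and $\mathcal X_k=(x_{k,1},\dots,x_{k,m})$ consists of conditionally independent draws from $f_{X|\Theta}(\cdot|\theta_k)$. For a function $\phi$ of $(\theta,\mathcal X)$ or of $(\theta,x)$, respectively, set

$$
\mathbb E_N\phi=\frac1N\sum_{k=1}^N\phi(\theta_k,\mathcal X_k),
\qquad
\mathbb E_N\phi=\frac1N\sum_{k=1}^N\frac1m\sum_{j=1}^m\phi(\theta_k,x_{k,j}).
$$

The two definitions agree on functions of $\theta$ alone. Each is a mean of $N$ i.i.d. terms. Hence the strong law of large numbers (SLLN) gives $\mathbb E_N\phi\to\mathbb E\phi$ a.s. for every fixed integrable $\phi$. We use the seminorms

$$
\|h\|_N=(\mathbb E_N|h|^2)^{1/2},\qquad \|h\|=(\mathbb E|h|^2)^{1/2}.
$$

If $h$ depends on the training data, $\mathbb E$ integrates over a fresh sample with $h$ held fixed.

### B. Bayesian Cramér-Rao Bound

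The posterior, prior and Fisher scores are

$$
g_B=\nabla\log f_{\Theta|\mathcal X},\qquad g_P=\nabla\log f_\Theta,\qquad g_F=\nabla\log f_{X|\Theta}.
$$

For a set $\mathcal X$ of $n$ measurements, the BCRB is $\mathcal V=\mathbf F_B^{-1}$. Under the usual regularity conditions, the Bayesian Fisher information matrix has the two standard forms [1]

$$
\mathbf F_B=\mathbb E[g_Bg_B^T]=n\,\mathbb E[g_Fg_F^T]+\mathbb E[g_Pg_P^T]. \tag{1}
$$

## III. The Learned Bound: Overview and Problem Statement

### A. Learning Step

Each score $g$ is modeled by a network $s_\Omega$ with weights $\Omega$ in a subset $\mathcal S$ of a Euclidean space. The three training objectives [4, Eqs. (10), (12), (14)] all have the form

$$
\widehat{\mathcal L}(\Omega)=\mathbb E_N\big[\,|s_\Omega|^2+2s_\Omega^T\hat b+2\operatorname{div}s_\Omega\,\big]. \tag{2}
$$

Let $\Omega^*$ be a global minimizer and let $s^*=s_{\Omega^*}$. The table lists the offset $\hat b$, its ideal value $b$, and the density $p$ of the network input $z$.

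| Score | $z$ | $p$ | $g$ | $b$ | $\hat b$ |
|---|---|---|---|---|---|
| Posterior ($B$) | $(\theta,\mathcal X)$ | $f_{\Theta,\mathcal X}$ | $g_B$ | $0$ | $0$ |
| Prior ($P$) | $\theta$ | $f_\Theta$ | $g_P$ | $0$ | $0$ |
| Fisher ($F$) | $(\theta,x)$ | $f_{\Theta,X}$ | $g_F$ | $g_P$ | $s_P^*$ |

We omit the subscript $B$, $P$ or $F$ from statements that apply to each row. In particular, the product rule gives

$$
g+b=\nabla\log p. \tag{3}
$$

### B. Evaluation Step

The Posterior Approach, with $m=n$, and the Measurement-Prior Approach, with any $m$ and $n$, compute respectively

$$
\widehat{\mathbf F}_B=\mathbb E_N[s_B^*s_B^{*T}],\qquad
\widehat{\mathbf F}_{MP}=n\,\mathbb E_N[s_F^*s_F^{*T}]+\mathbb E_N[s_P^*s_P^{*T}]. \tag{4}
$$

The same data are used in (2) and (4).

> **Problem Statement.** Show that $\widehat{\mathcal V}_B=\widehat{\mathbf F}_B^{-1}$ and $\widehat{\mathcal V}_{MP}=\widehat{\mathbf F}_{MP}^{-1}$ converge to $\mathcal V$ almost surely as $N\to\infty$.

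### C. Assumptions

**Assumption III.1.** The matrix (1) is positive definite, and each network in use satisfies the following.

1. *Regularity.* The parameter lies a.s. in an open set $U$. For each measurement value in the support, $p$ is positive on $U$, both $p$ and $s_\Omega$ are differentiable in $\theta\in U$, and $p\,s_\Omega\to0$ as $\theta$ tends to $\partial U$ or to infinity. Also, $\|g\|$ and $\|b\|$ are finite.
2. *Realizability.* We have $g=s_{\Omega^0}$ for some $\Omega^0\in\mathcal S$, not necessarily unique.
3. *Lipschitz continuity.* There are functions $\xi(z)$ and $\tau(z)$ with $\mathbb E\xi^2<\infty$ and $\mathbb E\tau<\infty$ such that, for all $\Omega,\Omega'\in\mathcal S$,
$$
|s_\Omega-s_{\Omega'}|\le\xi\,|\Omega-\Omega'|,\qquad
\Big|\frac{\partial s_\Omega}{\partial\theta}-\frac{\partial s_{\Omega'}}{\partial\theta}\Big|\le\tau\,|\Omega-\Omega'|.
$$
4. *Bounded weights.* The set $\mathcal S$ is bounded.

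**Remark 1.** Item 1 is contained in [4, Assumptions II.1, II.2, IV.1 and IV.2] and the accompanying boundary conditions. Take $U$ to be the interior of the parameter set, whose boundary has no mass by [4, Assumption II.1.4]. Item 2 is [4, Assumption V.2], and item 3 consists of two of the three conditions in [4, Assumption V.3].

**Remark 2.** Item 4 is not listed in the theorem statements of [4], but the proof there takes $\mathcal S$ to be compact in order to apply a uniform law. Section VI shows that the statements are false if no such restriction is made.

## IV. Derivation of the Basic Inequality

Write $h_\Omega=s_\Omega-g$ for the network error, and let

$$
\mathcal Ah=\operatorname{div}h+h^T\nabla\log p=\frac{\operatorname{div}(ph)}{p}
$$

be the Stein operator. We measure the fluctuation of the sample by

$$
G_N(\Omega)=\big|\mathbb E_N\mathcal Ah_\Omega\big|+\big|\,\|h_\Omega\|_N-\|h_\Omega\|\,\big|,
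\qquad \varepsilon=\sup_{\Omega\in\mathcal S}G_N(\Omega). \tag{5}
$$

Only the first term of $G_N$ is needed for the LBCRB. The second will give consistency of the scores on fresh samples. Neither term involves $\hat b$.

**Lemma IV.1 (Basic Inequality).** *For every data set and every minimizer of (2),*

$$
\|s^*-g\|_N\le 2\|\hat b-b\|_N+\sqrt{2\varepsilon}. \tag{6}
$$

*Proof.* Put $h=s^*-g$. Expanding $|g+h|^2$ in (2) and using (3), we get

$$
0\ge\widehat{\mathcal L}(\Omega^*)-\widehat{\mathcal L}(\Omega^0)
=\|h\|_N^2+2\,\mathbb E_N[h^T(\hat b-b)]+2\,\mathbb E_N\mathcal Ah .
$$

Completing the square gives

$$
\|h+\hat b-b\|_N^2\le\|\hat b-b\|_N^2+2\varepsilon .
$$

Take square roots and apply the triangle inequality. ∎

## V. Theoretical Results

### A. Sample Fluctuation

**Lemma V.1 (Vanishing Fluctuation).** *Under Assumption III.1, $\varepsilon\to0$ a.s. as $N\to\infty$.*

The proof is in Appendix A. It consists of one integration by parts and the SLLN on a finite net.

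### B. Consistency and Convergence

**Theorem V.2 (Strong Consistency).** *Let Assumption III.1 hold for row $B$ in the Posterior Approach, or for rows $P$ and $F$ in the Measurement-Prior Approach. Then the following hold with probability one, for every choice of global minimizers.*

1. *Each learned score satisfies $\mathbb E|s^*-g|^2\to0$.*
2. *The corresponding matrix in (4) is positive definite for all large $N$, and its inverse, $\widehat{\mathcal V}_B$ or $\widehat{\mathcal V}_{MP}$, converges to $\mathcal V$.*

*Proof.* Work on the event where $\varepsilon\to0$ and $\mathbb E_N[gg^T]\to\mathbb E[gg^T]$ for each row in use. It has probability one by Lemma V.1 and the SLLN.

Let $e=\|s^*-g\|_N$. In the three rows of the table, (6) reads

$$
e_B\le\sqrt{2\varepsilon_B},\qquad e_P\le\sqrt{2\varepsilon_P},\qquad e_F\le2e_P+\sqrt{2\varepsilon_F}. \tag{7}
$$

Thus $e\to0$ in each row in use. By (5), $\|s^*-g\|\le e+\varepsilon\to0$, which is claim 1.

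For any unit vector $v$, the triangle inequality gives

$$
\big|\,\|v^Ts^*\|_N-\|v^Tg\|_N\,\big|\le e\to0 .
$$

Since $\|v^Tg\|_N^2\to v^T\mathbb E[gg^T]v$, it follows that

$$
v^T\,\mathbb E_N[s^*s^{*T}]\,v\to v^T\,\mathbb E[gg^T]\,v .
$$

By polarization, $\mathbb E_N[s^*s^{*T}]\to\mathbb E[gg^T]$. Comparing (4) with (1), the learned matrix converges to $\mathbf F_B\succ0$. Claim 2 follows from the continuity of matrix inversion. ∎

Claim 1 gives Theorems V.10 and V.11 of [4], and claim 2 gives Corollaries V.12 and V.13.

**Remark 3 (Hypotheses removed).** We did not assume that $s_\Omega s_\Omega^T$ is Lipschitz in $\Omega$. Nor did we use the conditions $c_B/N,\ c_M/N,\ c_P/N\to0$ a.s., which [4] imposes on the largest squared values of the learned scores over the data.

**Remark 4 (Dependence on the data).** The summands in (4) are in general dependent, because $s^*$ is fitted to all of them. A Bernstein inequality for independent matrices therefore does not apply to them directly. Also, the Fisher objective contains the random function $s_P^*$, whereas [4] treats it by analogy with the posterior objective. Both points are covered here, since (6) is deterministic and the SLLN is applied only to fixed functions.

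**Remark 5 (Inexact training).** It is enough that $\widehat{\mathcal L}(\Omega^*)\le\widehat{\mathcal L}(\Omega^0)+\gamma_N$ with $0\le\gamma_N\to0$. One replaces $2\varepsilon$ by $2\varepsilon+\gamma_N$ in (6).

## VI. A Measurement Model Example

This section concerns the role of bounded weights and is not part of the proof of Theorem V.2.

Let $\Theta$ and $X$ be independent standard Gaussian scalars, and let $m=n=1$. Then $g_B=g_P=-\theta$, $g_F=0$ and $\mathcal V=1$. Take the Fisher network to be identically zero. For the posterior and prior networks, take a single sinusoidal unit with weight $\Omega\in\mathbb R$:

$$
s_\Omega(\theta)=-a(\Omega)\int_0^\theta\cos(\Omega t)\,dt,\qquad
a(\Omega)=1+\frac{u}{(1+u)^2},\quad u=\ln(1+\Omega^2). \tag{8}
$$

**Proposition VI.1 (Unbounded Weights).** *This model satisfies items 1–3 of Assumption III.1 and both additional hypotheses in Remark 3. For every data set, (2) has a global minimizer. However, every global minimizer gives $\widehat{\mathbf F}_B<1/2$ and $\widehat{\mathbf F}_{MP}<1/2$, so neither LBCRB converges to $\mathcal V=1$.*

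The proof is in Appendix B. The failure occurs because a high frequency lets the unit be nearly zero, with negative slope, at every training point.

## VII. Conclusions

The LBCRB evaluates its score networks only on the training data, and the training objective controls their error there directly. This reduces strong consistency of both approaches to a completed square, an integration by parts and the SLLN. The error of the learned prior enters the Fisher step only through the term $2e_P$ in (7).

The explicit finite-sample bounds of [4] are separate statements, which we neither use nor reprove. Since (7) holds for every $N$, tail bounds on $\varepsilon$ would be a natural route to finite-sample guarantees that allow the data to be reused.

## Appendix

### A. Proof of Lemma V.1

Write $\mathcal A=\sum_{i=1}^d\mathcal A_i$, where

$$
\mathcal A_ih=\frac{\partial_i(p\,[h]_i)}{p}=\partial_i[h]_i+[h]_i\,\partial_i\log p
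$$

and $[h]_i$ is the $i$th component of $h$. The function $K=\tau+\xi\,|\nabla\log p|$ is integrable, by (3) and the Cauchy–Schwarz inequality. The Lipschitz assumption gives

$$
|\mathcal A_ih_\Omega-\mathcal A_ih_{\Omega'}|\le K\,|\Omega-\Omega'|,\qquad
|h_\Omega-h_{\Omega'}|\le\xi\,|\Omega-\Omega'|. \tag{9}
$$

Since $h_{\Omega^0}=0$, both $\mathcal A_ih_\Omega$ and $|h_\Omega|^2$ are integrable.

*Fixed weights.* By Fubini's theorem, we may compute

$$
\mathbb E\,\mathcal A_ih_\Omega=\int\partial_i\big(p\,[h_\Omega]_i\big)\,dz
$$

by integrating first over $\theta_i$. A line meets $U$ in countably many open intervals, and $p\,h_\Omega=p\,s_\Omega-p\,s_{\Omega^0}$ tends to zero at both ends of each. An everywhere differentiable function with integrable derivative is the integral of that derivative [14, Theorem 7.21]. So on almost every line each interval contributes zero, and $\mathbb E\,\mathcal Ah_\Omega=0$.

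The SLLN, applied to $\mathcal Ah_\Omega$ and $|h_\Omega|^2$, now gives $G_N(\Omega)\to0$ a.s. for each fixed $\Omega$.

*All weights.* By (9) and the triangle inequality, $G_N$ is Lipschitz on $\mathcal S$ with constant

$$
\Lambda_N=d\,\mathbb E_NK+\|\xi\|_N+\|\xi\|.
$$

By the SLLN, $\Lambda_N$ converges a.s. to a finite constant $\Lambda$. For each integer $j\ge1$, the bounded set $\mathcal S$ has a finite $1/j$-net $\mathcal S_j\subset\mathcal S$. Therefore, almost surely and for all $j$ at once,

$$
\varepsilon\le\max_{\Omega\in\mathcal S_j}G_N(\Omega)+\frac{\Lambda_N}{j}\ \xrightarrow{N\to\infty}\ \frac{\Lambda}{j}.
$$

Letting $j\to\infty$ proves the lemma. ∎

### B. Proof of Proposition VI.1

*The hypotheses.* From (8), we have $a(0)=1$, $1\le a\le5/4$ and $|a'|\le1$. Moreover, $a(\Omega)-1\sim1/(2\ln|\Omega|)$ as $|\Omega|\to\infty$.

The true score is $s_0(\theta)=-\theta$, and the bound $|s_\Omega|\le2|\theta|$ gives the boundary condition. The Lipschitz conditions hold with $\tau=1+2|\theta|$ and $\xi=|\theta|\tau$, and $s_\Omega^2$ is Lipschitz with constant $4|\theta|\xi$. All of these have finite Gaussian moments. Finally, since $\mathbb E\Theta^2<\infty$,

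$$
\frac1N\max_{k\le N}s^*(\theta_k)^2\le\frac4N\max_{k\le N}\theta_k^2\to0\quad\text{a.s.}
$$

*The minimizers.* Fix the data. The objective satisfies

$$
\widehat{\mathcal L}(\Omega)=\mathbb E_Ns_\Omega^2-2a(\Omega)\,\mathbb E_N\cos(\Omega\theta)\ \ge\ \mathbb E_Ns_\Omega^2-2a(\Omega). \tag{10}
$$

Hence $\liminf_{|\Omega|\to\infty}\widehat{\mathcal L}(\Omega)\ge-2$.

Dirichlet's simultaneous approximation theorem [15, Ch. II] provides infinitely many positive integers $q$ such that each $q\theta_k/(2\pi)$, $k\le N$, lies within $q^{-1/N}$ of an integer. For such $q$ we have $\cos(q\theta_k)\ge1-2\pi^2q^{-2/N}$. Since also $|s_q|\le2/q$,

$$
\widehat{\mathcal L}(q)\le-2a(q)+4q^{-2}+5\pi^2q^{-2/N}.
$$

The right side is below $-2$ for large $q$, because $a(q)-1$ decays only logarithmically. The continuous function $\widehat{\mathcal L}$ therefore attains its minimum, and that minimum is below $-2$. At any minimizer, (10) gives

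$$
\mathbb E_N(s^*)^2\le\widehat{\mathcal L}(\Omega^*)+2a(\Omega^*)<-2+\tfrac52=\tfrac12 .
$$

The Fisher network is zero, so this bounds both matrices in (4). ∎
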